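# The Limits of Multiple Simultaneous Knockoffs: Planted Nulls and the Last-Place Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-knockoff procedure compares each feature with $\kappa$ exchangeable copies and selects it only if it beats them all. Extra copies help when signals are few, but have appeared to cost power when signals are many. We prove a bound on every selection rule whose false discovery rate (FDR) guarantee rests on the exchangeability of null features with their copies. The bound is attained by counting how often an original feature finishes *last*. In Gaussian linear models with weak effects, this gives the exact asymptotic power curve, optimized over constructions, importance scores and selection rules. Every additional copy strictly lowers the threshold for exact recovery. With $k$ signals, the gain in sample size is of order $\log\min(\kappa,k)$ and no more, whereas the existing procedure loses a factor of order at least $\log\kappa$. In a rare-variant model the gain is linear in $\kappa$.

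## 1 INTRODUCTION

Suppose a trait has been recorded together with many correlated genetic variants, and we want to list the variants that affect it. Knockoffs (Barber and Candès, 2015; Candès et al., 2018) produce such a list with FDR at most $q$ by comparing each feature with a synthetic copy. Dependence among the features forces the copies to resemble the originals, so the comparison can be nearly uninformative even for strong effects (Li and Fithian, 2021).

Roquero Gimenez and Zou (2019) draw $\kappa$ copies at once. Their procedure, which we call the *top-score rule*, selects only features that outscore all their copies. It reduces the smallest possible number of discoveries from about $1/q$ to about $1/(q\kappa)$. When signals are plentiful, however, its power falls as $\kappa$ grows. They attribute this to the tighter covariance constraint on simultaneous copies, as do Emery and Keich (2019) for fixed designs.

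Existing optimality results do not say whether this loss is necessary. Li and Fithian (2021), Katsevich and Ramdas (2022) and Spector and Fithian (2022) bound or optimize the statistics used with one copy and the standard threshold. Emery et al. (2019) give a family of valid rules for several copies and compare them empirically. Chakraborty et al. (2026) study the best number of synthetic nulls for one particular procedure. We know of no result that also optimizes over selection rules for multi-knockoffs.

**Our Contributions.** We prove a finite-sample constraint on every multi-knockoff filter and give a filter that matches it. From these we derive the optimal power curve in Gaussian linear models for each $\kappa$. In balanced problems such as that of Section 4.1, one quantity $\theta^2$, proportional to the sample size, determines whether power can tend to one:

| Procedure | Critical value of $\theta^2$ |
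|---|---|
| Best filter, one copy | $\Phi^{-1}(q/2)^2$ |
| Top-score rule, any scores, $\kappa\to\infty$ | at least $(2-o(1))\log\kappa$ |
| Best filter, $\kappa\to\infty$ | $(1+o(1))\dfrac{\log^2(1/q)}{2\log\min(\kappa,k)}$ |

The arguments draw on known ideas. Estimating the number of nulls from the least significant ranks is standard (Storey et al., 2004; Emery et al., 2019). Genovese and Wasserman (2004) showed that a distribution of p-values identifies only its largest uniform component. Our two directions correspond to two descriptions of a channel's Doeblin coefficient, through erasures and through the worst possible guess (Makur and Singh, 2023).

## 2 BACKGROUND ON MULTI-KNOCKOFFS

We observe $n$ i.i.d. samples of $d$ features and a response. Feature $j$ is null if $X_j\perp Y\mid X_{-j}$. Let $\mathcal H_0$ be the nulls, $\mathcal H_1$ the remaining features, and $k=|\mathcal H_1|$. A selection $\hat S$ has true positive proportion $\mathrm{TPP}=|\hat S\cap\mathcal H_1|/k$ and power $\mathbb E\,\mathrm{TPP}$.

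Put $m=\kappa+1$. The augmented data are $W=(X^0,\dots,X^\kappa,Y)$, where $X^0$ holds the original features. A *swap* permutes the columns $X_j^0,\dots,X_j^\kappa\in\mathbb R^n$, separately for each $j$. A *construction* samples the copies row by row, without using $Y$, so that the law of $(X^0,\dots,X^\kappa)$ is invariant under swaps. *Importance scores* $T_j^c$ are functions of $W$ that are permuted along with the columns.

**Definition 2.1.** For $N\subset\{1,\dots,d\}$, a law of $W$ is *$N$-symmetric* if it is invariant under every swap that leaves $X_j^0$ in place for all $j\notin N$. A *filter* at level $q\in(0,1)$ is a possibly randomized rule $\hat S(W)$ such that
$$\mathbb E_Q\frac{|\hat S\cap N|}{|\hat S|\vee1}\le q$$
for every $N$ and every $N$-symmetric law $Q$.

The data are $\mathcal H_0$-symmetric, by the definition of a construction and Lemma 3.1 of Roquero Gimenez and Zou (2019). Their FDR proof uses nothing else, so the top-score rule is a filter. So is any rule that sees only the scores and is valid for every model-X problem and every choice of scores (Appendix B.7). In our impossibility results, both the construction and the filter may be designed with knowledge of the true distribution.

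**Masked Data.** Shuffle the $m$ columns of each feature uniformly and independently. Let $M$ consist of $Y$ and the shuffled columns $M_j^0,\dots,M_j^\kappa$. The *label* $c_j$ is the slot that holds the original.

Conversely, we assemble $W$ from $(M,c)$ by putting slot $c_j$ first and the other slots in a fresh uniformly random order. This recovers the law of the data. Two facts follow directly:

- If $W$ is $N$-symmetric, the labels in $N$ are i.i.d. uniform and independent of $M$ and the other labels.
- If $(M,c)$ has this property, the assembled $W$ is $N$-symmetric.

## 3 OPTIMAL MULTI-KNOCKOFF FILTERS

**Why Not the Top Score?** To select a feature, the top-score rule must guess its label, which gets harder as $\kappa$ grows. But any departure of the labels from uniformity is evidence against the null. It is enough to point to a slot that is *unlikely* to hold the original, and additional copies supply more candidates for that slot.

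### 3.1 A Bound for Every Filter and a Matching Procedure

Let $\mathcal F$ be a $\sigma$-field generated by $M$ and possibly some auxiliary variables. Define
$$p_j(c)=\mathbb P(c_j=c\mid\mathcal F),\qquad \ell_j=\frac{\min_c p_j(c)}{p_j(c_j)}.$$

**Theorem 3.1.** *If the labels are independent given $\mathcal F$, then every filter at level $q$ satisfies*
$$\mathbb E\,\frac{\sum_{j\in\hat S}\ell_j}{|\hat S|\vee1}\le q.$$

Thus a filter must treat feature $j$ as though it were null with probability $\ell_j$. The proof, in Appendix B.1, plants nulls at random without changing the law of the data. The following procedure pays essentially this price and no more.

> **Algorithm 1: Last-Place Filter**
>
> 1. Using only $M$ and independent randomness, choose for each $j$ a set of slots $A_j$ and a control slot $z_j$.
> 2. Compute $S_0=\{j:c_j\in A_j\}$ and $\hat V=m+\sum_j|A_j|\,\mathbf 1\{c_j=z_j\}$.
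> 3. Return $S_0$ if $\hat V\le q|S_0|$, and $\emptyset$ otherwise.

**Proposition 3.2.** *Algorithm 1 is a filter at level $q$. If $A_j,z_j$ are $\mathcal F$-measurable and each $z_j$ minimizes $p_j$, then*
$$\mathbb E[\hat V\mid\mathcal F]=m+\mathbb E\Big[\sum_{j\in S_0}\ell_j\,\Big|\,\mathcal F\Big].\tag{1}$$

We prove this in Appendix B.2. In our applications, $z_j$ is the slot with the lowest score. The set $A_j$ may contain every slot, so a feature can be selected without beating any of its copies.

### 3.2 The Power Curve in Gaussian Linear Models

Let $X\sim\mathcal N(0,\Sigma)$ and $Y=\beta^\top X+\epsilon$, with independent noise $\epsilon\sim\mathcal N(0,1)$. For the rest of Section 3, we consider sequences of problems with a constant $K$ such that
$$0\prec\Sigma\preceq KI,\qquad k\to\infty,\qquad k\le n,\qquad \rho_n:=\sqrt{nk}\,\|\beta\|_\infty^2\to0.\tag{2}$$
The dimension $d$ is unrestricted. For coefficients of order $n^{-1/2}$, the last condition says that $k=o(n)$.

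For any construction, Gaussian or not, exchangeability forces $\mathrm{Cov}(X^c,X^{c'})=\Sigma-D$ for $c\ne c'$, with $D\succeq0$ diagonal. Set $\Delta=\frac{\kappa}{m}D$. The average of $X^0,\dots,X^\kappa$ has covariance $\Sigma-\Delta$, so
$$0\preceq\Delta\preceq\Sigma.\tag{3}$$
This is the covariance constraint of Roquero Gimenez and Zou, and their Gaussian multi-knockoffs realize every diagonal $\Delta$ that satisfies it. Put $\theta_j=|\beta_j|\sqrt{n\Delta_{jj}}$.

The problem reduces to a Gaussian shift along a vertex of a simplex (Appendix A). Let $u_0,\dots,u_\kappa\in\mathbb R^\kappa$ be unit vectors with pairwise inner products $-1/\kappa$. For $\xi\sim\mathcal N(0,I_\kappa)$, define
$$\ell_\kappa(\theta)=\exp\Big(\theta\min_c\langle\theta u_0+\xi,\;u_c-u_0\rangle\Big),\qquad \psi_\kappa(\theta)=\mathbb E\,\ell_\kappa(\theta).$$
For $\gamma\in(0,1]$, let
$$F_\kappa(\gamma,\boldsymbol\theta)=\max_{0\le t\le1}\Big\{t-\frac1{\gamma k}\sum_{j\in\mathcal H_1}\mathbb E\big(t-\ell_\kappa(\theta_j)\big)_+\Big\},\qquad q^*_\kappa(\gamma)=\min_\Delta F_\kappa(\gamma,\boldsymbol\theta).$$
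Here and below, $\Delta$ ranges over diagonal matrices satisfying (3). The maximum is attained at a $\gamma$-quantile of the equal mixture of the laws of the $\ell_\kappa(\theta_j)$. Hence $F_\kappa$ is the mean of the lowest $\gamma$-fraction of that mixture.

**Theorem 3.3.** *Fix $\kappa$, $\gamma$ and $q$.*

*(a) Every sequence of constructions and filters at level $q$ satisfies*
$$q^*_\kappa(\gamma)\,\mathbb P(\mathrm{TPP}\ge\gamma)\le q+o(1).$$

*(b) If $\limsup q^*_\kappa(\gamma)<q$, then Gaussian multi-knockoffs and Algorithm 1, tuned using $\beta$, give $\mathrm{TPP}\to\gamma$ in probability. For $\gamma=1$ they give $\mathbb P(\hat S=\mathcal H_1)\to1$.*

So $q^*_\kappa(\gamma)$ is the critical FDR level for finding a fraction $\gamma$ of the signals, and non-Gaussian constructions cannot lower it. The proof is in Appendix B.3. Section 4.1 gives conditions under which exact recovery needs no knowledge of $\beta$.

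For exact recovery, the formula simplifies to
$$q^*_\kappa(1)=\min_\Delta\frac1k\sum_{j\in\mathcal H_1}\psi_\kappa(\theta_j).\tag{4}$$

**Proposition 3.4.** *Let $R_\kappa=\max_c\langle\xi,u_c\rangle$. Then*
$$\psi_\kappa(\theta)=\mathbb E\exp(-\theta^2/2-\theta R_\kappa).$$
*This is convex and decreasing in $\theta^2$, and $\psi_1(\theta)=2\Phi(-\theta)$. Moreover, $\psi_{\kappa+1}(\theta)<\psi_\kappa(\theta)$ for every $\theta>0$, and hence $q^*_{\kappa+1}(1)<q^*_\kappa(1)$.*

Thus (4) is a convex program. The shrinkage of $D$ with $\kappa$ is already included in $\Delta$, so for exact recovery an extra copy always gains more than the covariance constraint takes away. The proof is in Appendix B.4.

### 3.3 The Value of Many Copies

Define
$$\bar\theta^2=\max_\Delta\frac1k\sum_{j\in\mathcal H_1}\theta_j^2,\qquad \underline\theta^2=\max_\Delta\min_{j\in\mathcal H_1}\theta_j^2.$$
Both are proportional to $n$ and free of $\kappa$. We call a problem *balanced* if they coincide. Our lower bounds hold under either of two conditions:

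- **(i)** The construction is arbitrary and $\kappa^4\rho_n\to0$.
- **(ii)** The construction is Gaussian and $k\bar\theta^2=o(\sqrt n)$, with no restriction on $\kappa$.

**Theorem 3.5.** *Let $\kappa\to\infty$, put $L=\min(\kappa,k)$, and fix $q$ and $a>0$.*

*(a) Under (i) or (ii), if $\bar\theta\sqrt{2\log L}\le a$, then every filter has power at most $1+q-e^{-a}+o(1)$.*

*(b) If $\underline\theta\sqrt{2\log L}\ge a>\log(1/q)$, then Algorithm 1, tuned using $\beta$ and with at most $\kappa$ Gaussian copies, returns $\mathcal H_1$ with probability tending to one.*

In balanced problems the two parts meet at $a=\log(1/q)$. To first order, copies beyond the number of signals add nothing. The top-score rule moves in the opposite direction.

**Proposition 3.6.** *Under (i) or (ii), the top-score rule with any importance scores has power at most*
$$\frac{\bar\theta^2/2+\log2}{\log(\kappa+1)}+o(1).$$

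For balanced problems with $\kappa\le k$, it therefore needs at least $(4-o(1))\log^2\kappa/\log^2(1/q)$ times the optimal sample size to reach full power as $\kappa\to\infty$. Both results are proved in Appendices B.5 and B.6.

## 4 EXAMPLES

### 4.1 Recovery without Knowing the Coefficients

Li and Fithian (2021) study designs where least squares locates the signals but knockoffs cannot confirm them. In that regime our thresholds are attained from the data.

**Proposition 4.1.** *Assume (2), $d=o(n)$, and*
$$\min_{j\in\mathcal H_1}\frac{n\beta_j^2}{(\Sigma^{-1})_{jj}\log d}\to\infty.$$
*Then the exact recovery statements of Theorems 3.3(b) and 3.5(b) hold with $\beta$ replaced by an estimate from a sufficiently small fixed fraction of the rows. The resulting procedure controls FDR in finite samples for any response model.*

For a concrete case, take $\Sigma^{-1}=I+\mathbf 1\mathbf 1^\top$, the analogue of their comparisons-to-control design, and let $|\beta_j|=b$ on $\mathcal H_1$. This problem is balanced, with
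$$\theta^2=\frac{nb^2}{k+1},\qquad q_\kappa^*(1)=\psi_\kappa(\theta),$$
which yields the table in the introduction. Appendix C.1 proves this and the proposition.

For instance, let $d=k^2$, $\kappa=k$, $n=k^{12}$ and $\theta^2=\log^2(1/q)/\log k$. Every single-knockoff filter then has power at most $q+o(1)$, and the top-score rule has vanishing power. The data-driven last-place filter returns exactly $\mathcal H_1$ with probability tending to one. It is therefore also stable: two runs with fresh knockoffs agree with probability tending to one.

### 4.2 Rare Protective Variants

The logarithm comes from Gaussian tails, and in other models copies can be worth much more. Let $X_1,\dots,X_k$ be independent Bernoulli$(p)$ variants with $d=k$, each of which prevents a disease:
$$\mathbb P(Y=1\mid X)=\alpha\,\mathbf 1\{X=0\},\qquad 0<\alpha,p\le1/2.$$
Let $\nu=n\,\mathbb P(Y=1)$ be the expected number of cases.

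**Proposition 4.2.** *Every construction and filter has power at most*
$$q+2\kappa\nu p+\sqrt{2\alpha\nu}.$$
*If $\nu\to\infty$, $\kappa=o(k)$ and $\liminf\kappa\nu p>\log(1/q)$, then Algorithm 1 with independent copies selects all $k$ variants with probability tending to one.*

When $\alpha\ll\kappa p\ll1$ and $\kappa=o(k)$, the required number of cases is thus of order $1/(\kappa p)$. Up to constants, multiplying the number of copies is as useful as multiplying the size of the study. The proof is in Appendix C.2.

## 5 DISCUSSION

With many signals, the value of multi-knockoffs is governed by the least plausible copy of each feature. For exact recovery, the loss from additional copies comes from the top-score rule, and the best filter turns it into a gain.

These results have limits:

- The power calculations are asymptotic. The offset $m$ makes Algorithm 1 unsuitable for the few-signal setting that motivated the top-score rule.
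- Outside Proposition 4.1, attainment in the linear model uses $\beta$.
- Monotonicity in $\kappa$ is proved only for exact recovery.
- The bounds concern filters. They do not cover methods that use more than the symmetry of one simultaneous draw, such as conditional randomization tests.

Attaining the whole power curve when the coefficients are hard to estimate remains open.

# APPENDIX

## A REDUCTION TO THE SIMPLEX MODEL

In the linear model the labels are dependent given $M$. We remove the dependence by adding artificial observations that make a Gram matrix diagonal. This is orthogonal data augmentation (Ghosh and Clyde, 2011), a counterpart of the whitening of Li and Fithian (2021).

We use the following bound (Vershynin, 2012, Remark 5.40, rescaled). Suppose $G$ has $n$ i.i.d. rows in $\mathbb R^p$, and their projections on unit vectors have sub-Gaussian norm at most $\sigma$. Then, with probability at least $1-2e^{-p}$,
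$$\|G^\top G-\mathbb EG^\top G\|\le C\sigma^2(\sqrt{np}+p),\tag{5}$$
where $C$ is an absolute constant.

**Lemma A.1.** *Assume (2), and (i) or (ii). The law of $(M,c)$ is within total variation $o(1)$ of a law generated as follows.*

1. *Draw a variable $B$, which determines numbers $\theta_j'\ge0$. Independently draw i.i.d. uniform labels.*
2. *Draw $\Xi_j\sim\mathcal N(\theta_j'u_{c_j},I_\kappa)$ independently for $j\in\mathcal H_1$.*
3. *Generate $M$ from $(B,\Xi)$ and fresh randomness.*

*Under (i), $\theta_j'^2=\theta_j^2+\eta$ for a deterministic $\eta=o(1/\kappa)$. Under (ii), $\mathbb E\theta_j'^2\le\theta_j^2$.*

*Proof.* By swap invariance, the shuffled features have the law of $(X^0,\dots,X^\kappa)$ and are independent of the labels. Let $\bar M_j$ be the average of the columns of feature $j$, and put $r=Y-\sum_j\beta_j\bar M_j$. We use $\sum_cu_c=0$ and $\sum_cu_cu_c^\top=\frac m\kappa I$.

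**Case (i).** Define
$$G_j=\frac\kappa m\beta_j\sum_cM_j^cu_c^\top,\qquad G=[G_j]_{j\in\mathcal H_1},\qquad e=(u_{c_j})_{j\in\mathcal H_1}.$$
Then $G_ju_c=\beta_j(M_j^c-\bar M_j)$, so $r=Ge+\epsilon$. Within a row,
$$\mathbb E X_i^cX_j^{c'}=(\Sigma-D)_{ij}+D_{jj}\mathbf 1\{i=j,\ c=c'\}.$$
It follows that $\mathbb EG^\top G$ is block diagonal with blocks $\theta_j^2I_\kappa$.

The projection of a row of $G$ on a unit vector $x=(x_j)$ is
$$\frac\kappa m\sum_c\sum_j\beta_j\langle u_c,x_j\rangle X_j^c.$$
Each $X^c$ has law $\mathcal N(0,\Sigma)$, so each inner sum is Gaussian with variance at most $K\|\beta\|_\infty^2$. The triangle inequality gives $\sigma=O(\kappa\|\beta\|_\infty)$.

Apply (5) with $p=k\kappa$. Take $\eta=C'\kappa^3\rho_n$ for a large constant $C'$, and let $\Lambda$ be block diagonal with blocks $(\theta_j^2+\eta)I_\kappa$. The event $\mathcal E=\{G^\top G\preceq\Lambda\}$ then has probability tending to one.

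Let $B$ be the shuffled features. On $\mathcal E$, append the rows of $(\Lambda-G^\top G)^{1/2}$ to $G$, obtaining $\tilde G$ with $\tilde G^\top\tilde G=\Lambda$. Extend $r$ to $\tilde r=\tilde Ge+\tilde\epsilon$ using fresh standard Gaussian noise. Given $(B,c)$,
$$\Xi:=\Lambda^{-1/2}\tilde G^\top\tilde r\sim\mathcal N(\Lambda^{1/2}e,I).$$
The residual $\tilde r-\tilde G\Lambda^{-1/2}\Xi$ is the projection of $\tilde\epsilon$ orthogonal to the columns of $\tilde G$. Given $B$, it is independent of $(\Xi,c)$. Hence $Y$ can be generated from $(B,\Xi)$.

Off $\mathcal E$, draw $\Xi$ as prescribed and set $Y=0$. This changes the law by at most $\mathbb P(\mathcal E^c)$.

**Case (ii).** Gaussian multi-knockoffs can be written as
$$M_j^c=\bar M_j+\sqrt{\Delta_{jj}}\,\Gamma_ju_c,$$
where $\Gamma=[\Gamma_j]_j$ has i.i.d. standard normal entries and is independent of $\bar M$. Put
$$w_j=\beta_j\sqrt{\Delta_{jj}},\qquad h=(w_ju_{c_j})_j,\qquad v=1+\|w\|^2.$$
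Then $r=\Gamma h+\epsilon$, and $B=(\bar M,r)$ is independent of the labels. Given $(B,c)$, the rows of $\Gamma$ are independent with laws $\mathcal N(r_ih/v,\ I-hh^\top/v)$.

Replace each covariance by $I$. With $x=\|w\|^2/v$, which is eventually at most $1/2$, the Kullback–Leibler divergence per row is
$$\tfrac12\big(-x-\log(1-x)\big)\le x^2/2.\tag{6}$$
By Pinsker's inequality, the total variation cost is at most $\sqrt n\,x/2\le k\bar\theta^2/(2\sqrt n)=o(1)$.

After the replacement, $\Xi_j=\mathrm{sgn}(\beta_j)\Gamma_j^\top r/\|r\|$ has the required law with $\theta_j'=|w_j|\,\|r\|/v$. The rest of $\Gamma$ is independent noise. Finally, $\mathbb E\theta_j'^2=\theta_j^2/v\le\theta_j^2$. ∎

For attainment we need only the law of the marginal scores.

**Lemma A.2.** *Assume (2) and use Gaussian multi-knockoffs with any $\kappa$. Put $v=1+\beta^\top\Sigma\beta$ and*
$$T_j^c=\frac{\beta_j\langle M_j^c-\bar M_j,Y\rangle}{v},\qquad \theta_j'=\theta_j\frac{\|Y\|}{\sqrt n\,v}=\theta_j(1+o_P(1)).$$
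*Up to total variation $o(1)$, given $Y$, the pairs $(c_j,T_j)$ are independent, $c_j$ is uniform, and $T_j^c=\theta_j'\langle\Xi_j,u_c\rangle$ with $\Xi_j\sim\mathcal N(\theta_j'u_{c_j},I_\kappa)$.*

*Proof.* Use $\Gamma$, $w$ and $h$ from case (ii). The labels are independent of $Y$, and given $(Y,c)$,
$$\Gamma^\top Y/\|Y\|\sim\mathcal N(\|Y\|h/v,\ I-hh^\top/v).$$
Only this one covariance needs replacing. By (6), the cost is at most
$$\|w\|^2=\beta^\top\Delta\beta\le\beta^\top\Sigma\beta\le K\rho_n\to0.$$
The same bound gives $v\to1$, and hence $\|Y\|/\sqrt n\to1$ in probability. ∎

## B PROOFS

### B.1 Proof of Theorem 3.1

**Lemma B.1 (Planted nulls).** *Let $N$ be a random set such that $W$ is $N$-symmetric given $N$. Every filter satisfies $\mathbb E[|\hat S\cap N|/(|\hat S|\vee1)]\le q$. If also $N\supset\mathcal H_0$, its power is at most $1+q-\mathbb E|N\cap\mathcal H_1|/k$.*

*Proof.* For the first claim, condition on $N$. For the second, removing $\mathcal H_0$ from $\hat S$ cannot increase the fraction of $\hat S$ that lies in $N$. Therefore
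$$\frac{|\hat S\cap N|}{|\hat S|\vee1}\ge\frac{|\hat S\cap N\cap\mathcal H_1|}{k}\ge\frac{|N\cap\mathcal H_1|}{k}-(1-\mathrm{TPP}).$$
Take expectations. ∎

To prove the theorem, condition on $(\mathcal F,c)$ and put each $j$ in $N$ independently with probability $\ell_j$. The pairs $(c_j,\mathbf 1\{j\in N\})$ are independent given $\mathcal F$, and
$$\mathbb P(j\in N,\ c_j=c\mid\mathcal F)=\min_{c'}p_j(c')$$
does not depend on $c$. Given $(\mathcal F,N)$, the labels are thus independent, and those in $N$ are uniform. So $W$ is $N$-symmetric given $N$.

Apply Lemma B.1 and integrate out $N$. This replaces $|\hat S\cap N|$ by $\sum_{j\in\hat S}\ell_j$. ∎

### B.2 Proof of Proposition 3.2

We use a leave-one-out argument in the manner of Barber et al. (2020). Fix an $N$-symmetric law, and let $\hat V_{-j}$ be $\hat V$ without its $j$th summand. Then
$$\hat V\ge\hat V_{-j}\ge\max(m,\hat V-m).$$
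For $j\in N$, the label $c_j$ is uniform and independent of $(A_j,z_j,\hat V_{-j})$. Hence
$$\mathrm{FDR}\le q\sum_{j\in N}\mathbb E\frac{\mathbf 1\{c_j\in A_j\}}{\hat V_{-j}}=q\sum_{j\in N}\mathbb E\frac{|A_j|\mathbf 1\{c_j=z_j\}}{\hat V_{-j}}\le q\,\mathbb E\frac{\hat V-m}{\max(m,\hat V-m)}\le q.$$
Both sides of (1) equal $m+\sum_j|A_j|\min_cp_j(c)$. ∎

### B.3 Proof of Theorem 3.3

For fixed $\kappa$, the map $\theta\mapsto\ell_\kappa(\theta)$ is continuous in $L^1$ and tends to zero as $\theta\to\infty$. Consequently, if $\theta_j'=(1+o(1))\theta_j+o(1)$ uniformly in $j$, then
$$F_\kappa(\gamma,\boldsymbol\theta')-F_\kappa(\gamma,\boldsymbol\theta)\to0\quad\text{uniformly in }\boldsymbol\theta.\tag{7}$$

**(a)** Condition (i) holds because $\kappa$ is fixed. We may therefore work under the law of Lemma A.1, with $\mathcal F=\sigma(B,\Xi,M)$.

The labels are independent given $\mathcal F$. Nulls have $\ell_j=1$. For $j\in\mathcal H_1$ we have $p_j(c)\propto\exp(\theta_j'\langle\Xi_j,u_c\rangle)$, so these $\ell_j$ are independent with laws $\ell_\kappa(\theta_j')$.

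Let $t$ attain $F_\kappa(\gamma,\boldsymbol\theta')$, and put
$$Z=t-\frac1{\gamma k}\sum_{j\in\mathcal H_1}(t-\ell_j)_+.$$
Then $\mathbb EZ=F_\kappa(\gamma,\boldsymbol\theta')$ and $\mathrm{Var}\,Z\le1/(\gamma^2k)$.

Suppose $\mathrm{TPP}\ge\gamma$. The average of $\ell_j$ over $\hat S$ is at least its average over $\hat S\cap\mathcal H_1$. Since $\ell_j\ge t-(t-\ell_j)_+$, the latter is at least $Z$. Theorem 3.1 now gives
$$q\ge\mathbb E\big[Z\,\mathbf 1\{\mathrm{TPP}\ge\gamma\}\big]\ge F_\kappa(\gamma,\boldsymbol\theta')\,\mathbb P(\mathrm{TPP}\ge\gamma)-\frac1{\gamma\sqrt k}.$$
By (3) and (7), $F_\kappa(\gamma,\boldsymbol\theta')\ge q^*_\kappa(\gamma)-o(1)$, which proves (a).

**(b)** Take a minimizing $\Delta$, with the scores and the numbers $\theta_j'$ of Lemma A.2. Given $Y$, choose $t,\pi\in[0,1]$ such that
$$\sum_{j\in\mathcal H_1}\Big[\mathbb P\big(\ell_\kappa(\theta_j')<t\big)+\pi\,\mathbb P\big(\ell_\kappa(\theta_j')=t\big)\Big]=\gamma k.$$
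For $\gamma=1$, take $t=\pi=1$. Run Algorithm 1 with these choices:

- The slot $z_j$ minimizes $T_j^c$.
- For $j\in\mathcal H_0$, the set $A_j$ is empty.
- For $j\in\mathcal H_1$, slot $c$ belongs to $A_j$ if $\exp(T_j^{z_j}-T_j^c)<t$. In case of equality, it is included independently with probability $\pi$.

Under the law of Lemma A.2, the posterior of $c_j$ given the scores is proportional to $e^{T_j^c}$. By (1),
$$\mathbb E\big[|S_0|\,\big|\,Y\big]=\gamma k,\qquad \mathbb E[\hat V\mid Y]=m+\gamma kF_\kappa(\gamma,\boldsymbol\theta').$$
Given $Y$, both $|S_0|$ and $\hat V-m$ are sums of independent nonnegative terms with total mean at most $k$. The terms are bounded by $1$ and $m$ respectively, so the variances are at most $k$ and $mk$. Whenever $m=o(k)$, Chebyshev's inequality gives
$$|S_0|/k=\gamma+o_P(1),\qquad \hat V/k=\gamma F_\kappa(\gamma,\boldsymbol\theta')+o_P(1).\tag{8}$$
By (7), the algorithm returns $S_0$ with probability tending to one. For $\gamma=1$, we have $S_0=\mathcal H_1$. ∎

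### B.4 Proof of Proposition 3.4

The density of $\mathcal N(\theta u_0,I)$ relative to $\mathcal N(0,I)$ is $\exp(\theta\langle x,u_0\rangle-\theta^2/2)$. Changing measure gives
$$\psi_\kappa(\theta)=\mathbb E\exp\big(\theta\min_c\langle\xi,u_c\rangle-\theta^2/2\big).$$
Replacing $\xi$ by $-\xi$ gives the stated formula. Since $R_\kappa\ge0$, its exponent is convex and decreasing in $\theta^2$, and so is $\psi_\kappa$. For $\kappa=1$, integrate using $R_1=|\xi|$.

It remains to show that $R_{\kappa+1}$ is strictly stochastically larger than $R_\kappa$. Let $H_\kappa$ be the distribution function of $R_\kappa$, and let $\varphi$ be the standard normal density.

Given $\langle\xi,u_0\rangle=t$, the other projections equal $-t/\kappa$ plus $\sqrt{1-\kappa^{-2}}$ times the projections for a simplex with one vertex fewer. This yields the classical recursion (McKay, 1935). For $t>0$ and $\kappa\ge2$,
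$$H_1'=2\varphi,\qquad H_\kappa'(t)=(\kappa+1)\varphi(t)H_{\kappa-1}(\omega_\kappa t),\qquad \omega_\kappa=\sqrt{\frac{\kappa+1}{\kappa-1}}.$$

First, $x\mapsto H_\kappa(e^x)$ is log-concave. Indeed, $e^x\varphi(e^x)$ is log-concave, so by induction the derivative of $H_\kappa(e^x)$ is log-concave. Integration over $(-\infty,x]$ preserves this property. Hence
$$\lambda_\kappa(t)=tH_\kappa'(t)/H_\kappa(t)$$
is nonincreasing.

Second, $H_{\kappa+1}'/H_\kappa'$ is strictly increasing. For $\kappa=1$, it equals $\frac32H_1(\sqrt3\,t)$. If $H_\kappa'/H_{\kappa-1}'$ is strictly increasing, integration gives $\lambda_\kappa>\lambda_{\kappa-1}$. Since $\omega_{\kappa+1}<\omega_\kappa$,
$$t\,\frac{d}{dt}\log\frac{H_{\kappa+1}'(t)}{H_\kappa'(t)}=\lambda_\kappa(\omega_{\kappa+1}t)-\lambda_{\kappa-1}(\omega_\kappa t)>0.$$
This completes the induction.

A strictly increasing likelihood ratio implies strict stochastic order, so $\psi_{\kappa+1}(\theta)<\psi_\kappa(\theta)$ for $\theta>0$. Because $\Sigma\succ0$, a minimizer in (4) has some $\theta_j>0$. The last claim follows. ∎

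### B.5 Proof of Theorem 3.5

**(a)** Work under the law of Lemma A.1 and condition on $B$. Relative to $\mu=\mathcal N(0,I_\kappa)$, the density of $\Xi_j$ given $c_j=c$ is
$$f_{j,c}(x)=\exp\big(\theta_j'\langle x,u_c\rangle-\theta_j'^2/2\big).$$
Put
$$s=\sqrt{2\log\min(m,k)},\qquad b_j=\exp(-s\theta_j'-\theta_j'^2/2).$$
We construct a function $g_j$ of mass at least $b_j$ that lies below all $m$ densities.

*If $m\le k$*, take $g_j=\min_cf_{j,c}$. Its mass is $\psi_\kappa(\theta_j')$. This is at least $b_j$, by Jensen's inequality and $\mathbb ER_\kappa\le\sqrt{2\log m}$.

*If $m>k$*, take the constant $g_j=b_j$. We truncate as in the analysis of the Gaussian mechanism (Dwork and Roth, 2014). We have $f_{j,c}<g_j$ only where $\langle x,u_c\rangle<-s$, so
$$\int(g_j-f_{j,c})_+\,d\mu\le\Phi(-s).$$
Replace $f_{j,c}$ by $g_j+\zeta_j(f_{j,c}-g_j)_+$, where $\zeta_j\in[0,1]$ makes the total mass one. The total variation cost is the integral just displayed. Summed over all features, it is at most $k\Phi(-s)\le1/s\to0$.

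In either case, each $\Xi_j$ can now be drawn as follows. With probability $\int g_j\,d\mu$, put $j$ in $N$ and draw from the normalized $g_j$. Otherwise, draw from the normalized remainder of its density. Add all of $\mathcal H_0$ to $N$.

The labels in $N$ are never used in generating $M$. So $W$ is $N$-symmetric given $N$, and Lemma B.1 applies.

The function $x\mapsto\exp(-s\sqrt x-x/2)$ is convex and decreasing. By Jensen's inequality over $j$ and $B$,
$$\frac{\mathbb E|N\cap\mathcal H_1|}{k}\ge\exp(-s\sqrt x-x/2),\qquad x=\bar\theta^2+o(1/\kappa).$$
Here $x\to0$ and $s^2x\le a^2+o(1)$. The right side is therefore at least $e^{-a}-o(1)$, which proves (a).

**(b)** Use $\kappa'=\min(\kappa,\lfloor k/\log k\rfloor)$ copies, so that $\kappa'=o(k)$ and $\log\kappa'\sim\log L$. Choose $\Delta$ attaining $\underline\theta$, and run the procedure of Appendix B.3 with $\gamma=1$. By (8),
$$\hat V/k=\frac1k\sum_{j\in\mathcal H_1}\psi_{\kappa'}(\theta_j')+o_P(1),\qquad \min_{j\in\mathcal H_1}\theta_j'\ge\frac{a-o_P(1)}{\sqrt{2\log\kappa'}}.$$
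Up to a factor tending to one, $R_{\kappa'}$ is the maximum of $\kappa'+1$ independent standard normals minus their mean. Hence $R_{\kappa'}/\sqrt{2\log\kappa'}\to1$ in probability.

Proposition 3.4 and bounded convergence give $\hat V/k\le e^{-a}+o_P(1)$. Since $e^{-a}<q$, the algorithm returns $\mathcal H_1$ with probability tending to one. ∎

### B.6 Proof of Proposition 3.6

The slot with the top score is a function of $M$, and feature $j$ can be selected only if that slot is $c_j$. Under the law of Lemma A.1,
$$I(c_j;M)\le I(c_j;\Xi_j\mid B)\le\mathbb E\theta_j'^2/2.$$
The last step bounds the mutual information by the divergence from $\mathcal N(0,I)$. By Fano's inequality, the selection probability is at most $(\mathbb E\theta_j'^2/2+\log2)/\log m$. Average over $j\in\mathcal H_1$. ∎

### B.7 Valid Score-Based Rules Are Filters

Under an $N$-symmetric law of $W$, the score array has an $N$-symmetric law $Q$. We realize $Q$ in a model-X problem with null set $N$.

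Take one observation with independent uniform features and independent copies. Let $Y=((X_j^0)_{j\notin N},\Theta)$, where $\Theta\sim Q$ is independent. For $j\notin N$, give the score $\Theta_j^0$ to the column whose value is recorded in $Y$. Assign the remaining entries of $\Theta_j$ to the remaining columns in increasing order of value. For $j\in N$, assign all entries in this way.

These scores are permuted along with the columns, and they have law $Q$. A rule valid for every model-X problem and every choice of scores must therefore control FDR under $Q$. ∎

## C SUPPLEMENT ON THE EXAMPLES

### C.1 Proof of Proposition 4.1 and the Balanced Design

Fit least squares on $\lfloor\varepsilon n\rfloor$ rows. Set to zero every coefficient within $2\sqrt{\log d}$ standard errors of zero.

By (5), applied to the whitened design, the squared standard errors are $(1+o_P(1))(\Sigma^{-1})_{jj}/(\varepsilon n)$ uniformly in $j$. By a union bound, with probability tending to one no estimation error exceeds the cutoff. The estimate $\hat\beta$ then has support $\mathcal H_1$, and $\hat\beta_j/\beta_j\to1$ uniformly on it.

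Choose $\Delta$ using $\hat\beta$, and run Algorithm 1 on the other rows. Let $A_j$ contain every slot when $\hat\beta_j\neq0$ and be empty otherwise. Let $z_j$ minimize $\hat\beta_j\langle M_j^c,Y\rangle$. Conditioning on the first rows and applying Proposition 3.2 gives FDR control.

The slot $z_j$ depends on $\hat\beta_j$ only through its sign, so the earlier power analysis applies. For every $\Delta$, estimation and sample splitting change the $\theta_j$ by factors that are uniformly $1+O(\varepsilon)+o_P(1)$. For small $\varepsilon$, this preserves the strict inequality in Theorem 3.3(b), by (7). It also preserves the strict inequality in Theorem 3.5(b). ∎

Now let $\Sigma^{-1}=I+\mathbf 1\mathbf 1^\top$. Constraint (3) reads $\Delta^{1/2}\Sigma^{-1}\Delta^{1/2}\preceq I$. Test it on the vector with entries $\sqrt{\Delta_{jj}}\,\mathbf 1\{j\in\mathcal H_1\}$. With $x=\sum_{j\in\mathcal H_1}\Delta_{jj}$, this gives
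$$x^2/k+x^2\le\sum_{j\in\mathcal H_1}\Delta_{jj}^2+x^2\le x,$$
so $x\le k/(k+1)$. The choice $\Delta_{jj}=\mathbf 1\{j\in\mathcal H_1\}/(k+1)$ is feasible and attains equality. Hence $\bar\theta^2=\underline\theta^2=nb^2/(k+1)$, and convexity gives $q^*_\kappa(1)=\psi_\kappa(\theta)$.

Taking $t=1$ in the definition of $F_1$ also gives $q_1^*(\gamma)\ge1-(1-\psi_1(\theta))/\gamma$. If $\theta\to0$, this tends to one for every $\gamma$. By Theorem 3.3(a), every single-knockoff filter then has power at most $q+o(1)$.

### C.2 Proof of Proposition 4.2

Put $\alpha'=\mathbb P(Y=1)$. Given $Y=0$, an augmented row has density
$$\frac{1-\alpha\mathbf 1\{X^0=0\}}{1-\alpha'}$$
relative to its unconditional law. The $\chi^2$ divergence is at most $4\alpha\alpha'$. By Pinsker's inequality, giving every control row the unconditional law changes the data by at most $\sqrt{2\alpha\nu}$ in total variation.

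Under the modified law, let $N$ consist of the features whose $m$ columns all vanish on every case row. Swapping these features fixes the case rows and preserves the law of the control rows. Permuting only the copies of any feature preserves both the law and $N$. Hence $W$ is $N$-symmetric given $N$.

Let $e_j$ be the $j$th coordinate vector. For $c\ge1$, exchanging $X_j^0$ and $X_j^c$ gives
$$\mathbb P(X^0=0,\ X_j^c=1)\le\mathbb P(X^0=e_j)\le2p\,\mathbb P(X^0=0).$$
A union bound over cases and copies yields $\mathbb P(j\notin N)\le2\kappa\nu p$. Lemma B.1 now gives the power bound.

For attainment, let every $A_j$ contain all slots. Let $z_j$ be the first slot with the most ones among the $n_1$ cases. The original has no ones there, so $c_j=z_j$ requires a tie among all $m$ slots. Given $Y$, the events $\{c_j=z_j\}$ are therefore independent, each with probability $(1-p)^{\kappa n_1}/m$.

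Thus $\hat V$ has conditional mean at most $m+ke^{-\kappa n_1p}$ and conditional variance at most $mk$. Since $n_1/\nu\to1$ in probability and $m=o(k)$, we have $\hat V\le qk$ with probability tending to one. ∎
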